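# Coherent Randomization and an Exponential Strong Converse for the Quantum Broadcast Channel with Common, Private and Confidential Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender conveys a common, a private and a confidential message over a finite-dimensional two-receiver quantum broadcast channel, using a limited supply of dummy randomness. Codewords are pure states, so that all of the encoder's randomness is counted. Salek, Hsieh and Fonollosa bounded the four rates by five inequalities. We show that one of these, the lower bound on the sum of the private and dummy rates, can be deleted. In another, the cost in randomness drops from a Holevo information to a coherent information. The resulting one-shot region has a converse of the same form, up to smoothing parameters and additive constants.

For memoryless channels we obtain a regularized four-inequality formula for the capacity region and prove an exponential strong converse: outside the region, the error probability and the secrecy parameter sum to at least $1-2^{-\Omega(n)}$. The strong converse also holds for channels with classical input, with the five-inequality region. For quantum inputs, the formula shows that one random bit buys at most one confidential bit, and that randomness beyond the quantum capacity of the third party's channel is useless. For Hadamard broadcast channels the formula is single-letter.

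## I. Introduction

A sender who wants to hide a message from one of two listeners usually does so by adding noise of her own. In Wyner's wiretap code [1], each message owns many codewords and the encoder picks one at random. Csiszár and Körner [2] combined this device with superposition coding, so that a common message can be sent as well. Bloch and Kliewer [3] asked how much randomness the encoder needs. Watanabe and Oohama [4] answered this for every classical broadcast channel, by finding the trade-off between the rates $R_0,R_1,R_s$ of common, private and confidential messages and the rate $R_d$ of dummy randomness. The private message need not be kept secret, and it can do part of the work of the randomness. Accordingly, their region contains a lower bound on $R_1+R_d$.

Quantum wiretap coding goes back to Cai, Winter and Yeung [5] and Devetak [6]. Salek, Hsieh and Fonollosa [7] carried the four-rate problem over to quantum channels. They gave one-shot inner and outer bounds, and a regularized capacity region with a weak converse, each consisting of the analogues of the five classical inequalities. Later work has treated compound channels [8], mutually confidential messages [9] and sharper one-shot wiretap bounds [10], without placing a budget on the randomness.

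Strong converses for general quantum channels are recent. After the result of Kondra et al. [11] on degradable channels, Cheng and Tomamichel [12] and Beigi and Tomamichel [13] proved exponential strong converses for the classical and quantum capacities of all finite-dimensional channels. The private capacity is covered in [13], and Cheng, Hirche and Tomamichel [14] found its exact strong converse exponent. These results concern a single message and an encoder with unlimited randomness.

This work improves both halves of the main result of [7].

On the achievability side, we use the fact that a quantum encoder can superpose the codewords among which a classical encoder must choose. If the primary receiver can tell these codewords apart, the third party sees a mixture. This removes the lower bound on $R_1+R_d$. It also lowers the remaining cost from $I(X;C|V)$ to at most the positive part of $I(X;C|V)-I(X;BF|V)$, where $B$ and $C$ are the receivers' systems and $F$ is the environment (Theorems 1–3 and Corollary 1). The gain is strict at finite block length. For the qubit cloning channel, our single-letter region is the capacity region, whereas with pure codewords the region of [7] misses part of it at every block length.

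On the converse side, we prove an exponential strong converse for the whole four-rate region, for quantum and for classical inputs (Theorems 3 and 4). Thus a shortage of randomness has the same effect as an excessive message rate.

Several ideas are borrowed. Superposing the codewords of a wiretap code is Devetak's route to the quantum capacity [6]; see also [15]. That construction already gives deterministic confidential codes at the coherent information of an isometric channel. Atif, Pradhan and Winter [16] showed that coherent information governs the input rank needed to approximate a channel output, and Lemma 4(b) is a random-phase version of their covering lemma. Our strong converse uses the polynomial approximation of the channel's image projector from [13], which builds on [11]. We apply it so that decodability at two receivers, secrecy and the randomness budget are preserved together.

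Section II collects definitions and tools. Section III describes the task and states the one-shot theorems, which are proved in Sections IV and V. Section VI treats memoryless channels, and Section VII concludes. The auxiliary lemmas are proved in the appendix.

## II. Miscellaneous Definitions

Alphabets and dimensions are finite, logarithms are binary, and $h$ is the binary entropy. Superscripts indicate marginals. For a vector $|\psi\rangle$, not necessarily normalized, we write $\psi=|\psi\rangle\langle\psi|$. The positive part of a number or Hermitian operator is $(\cdot)_+$.

We put $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For vectors of norm at most one, $T(\psi,\chi)\le\||\psi\rangle-|\chi\rangle\|$. The von Neumann entropy is $S$, and the coherent information is $I(Z\rangle C)=-S(Z|C)$. Operator monotonicity of the logarithm gives, for a state $\rho$,

$$\rho^{ZC}\le \mathbb 1^Z\otimes\varsigma^C\quad\Longrightarrow\quad S(Z|C)_\rho\ge-\log\operatorname{Tr}\varsigma. \tag{1}$$

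A broadcast channel $\mathcal N^{A\to BC}$ leads from Alice to Bob ($B$) and Charlie ($C$). Its marginals are $\mathcal N_B$ and $\mathcal N_C$, and $W^{A\to BCF}$ is an isometric extension.

**Definition 1 (Ensemble).** An ensemble consists of a distribution $p(u,v)$ and unit vectors $|\phi_{uv}\rangle^{ZA}$, where $Z$ is a reference system. Information quantities refer to

$$\rho^{UVZBCF}=\sum_{u,v}p(u,v)|uv\rangle\langle uv|\otimes\rho_{uv},\qquad \rho_{uv}=W\phi_{uv}W^\dagger .$$

We write $\rho_u=\sum_vp(v|u)\rho_{uv}$.

**Definition 2 (Hypothesis testing informations).** Let
$$D_H^\varepsilon(\rho\|\sigma)=-\log\min\{\operatorname{Tr}\Lambda\sigma:0\le\Lambda\le\mathbb 1,\ \operatorname{Tr}\Lambda\rho\ge1-\varepsilon\}.$$
Then $I_H^\varepsilon(U;B)=D_H^\varepsilon(\rho^{UB}\|\rho^U\otimes\rho^B)$ and
$$I_H^\varepsilon(V;B|U)=D_H^\varepsilon\Big(\rho^{UVB}\Big\|\sum_{u,v}p(u,v)|uv\rangle\langle uv|\otimes\rho_u^B\Big).$$

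**Definition 3 (Covering quantities).** For $\delta\in(0,\frac12)$, let $\Gamma^\delta(VZ;C|U)$ be the least $\lambda$ for which there are states $\sigma_u^C$ and operators $\tau_{uv}^{ZC}$ with

$$0\le\tau_{uv}\le2^\lambda\,\mathbb 1^Z\otimes\sigma_u,\qquad \mathbb E_p\operatorname{Tr}\tau_{UV}\le1,\qquad \mathbb E_p\,T(\rho^{ZC}_{UV},\tau_{UV})\le\delta. \tag{2}$$

The quantity $I^\delta_{\max}(V;C|U)$ is defined in the same way with $Z$ omitted. Both minima exist by compactness. Taking traces shows that $I_{\max}^\delta\ge\log(1-2\delta)$.

The quantity $\widetilde I^\zeta_{\max}(V;C|U)$ used in [7] is the least $\lambda$ such that some state $\sum p'(u,v)|uv\rangle\langle uv|\otimes\rho'_{uv}$ with $\rho'_{uv}\le2^\lambda\rho_u^C$ lies within purified distance $\zeta$ of $\rho^{UVC}$.

**Lemma 1 ([17]).** For $n$ independent copies of an ensemble and fixed $\varepsilon,\delta$, each $\frac1nI_H^\varepsilon$ converges to the corresponding mutual information, and

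$$\limsup_n\tfrac1nI^\delta_{\max}\le I(V;C|U),\qquad \limsup_n\tfrac1n\Gamma^\delta\le I(V;C|U)+I(Z\rangle CUV).$$

These statements are Stein's lemma and the equipartition property of the smooth max-relative entropy. For the latter, take $\sigma_u=\rho_u^C$ and dephase the smoothed operator on $UV$.

**Lemma 2 (Packing [18], [19]).** Draw $N$ codewords independently from $p(u)$. There is a measurement on $B$, depending on the codewords, whose expected error for each codeword is at most $2\varepsilon+4N2^{-I_H^\varepsilon(U;B)}$. If $U\sim p$ is known to the decoder and the codewords are drawn independently from $p(v|U)$, the same holds with $I_H^\varepsilon(V;B|U)$.

Both bounds come from the Hayashi–Nagaoka inequality, applied to the square-root measurement of an optimal block-diagonal test.

**Lemma 3 ([20]).** For $\alpha,\beta\ge0$ there is a contraction $G$ with $G\alpha G^\dagger\le\beta$ and $\operatorname{Tr}\alpha-\operatorname{Re}\operatorname{Tr}G\alpha\le\operatorname{Tr}(\alpha-\beta)_+$.

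**Definition 4 (Phase sample).** Let $|\Phi\rangle^{ZA}$ be a unit vector and $\{|e_j\rangle\}$ an eigenbasis of $\Phi^Z$. Put $|\theta\rangle=\sum_je^{\mathrm i\theta_j}|e_j\rangle$, with independent uniform phases. The random vector $|\psi\rangle^A=\langle\theta|\Phi\rangle$ is a *phase sample* of $\Phi$. It has norm exactly one, and $\mathbb E\psi=\Phi^A$.

**Lemma 4 (Covering).** Let $\sigma^C$ be a state and $\mu>0$. A bar denotes the average over $i=1,\dots,N$.

(a) If $Y_i$ are i.i.d. operators with $0\le Y_i\le\mu\sigma$, then $\mathbb E\,T(\overline{Y_i},\mathbb EY_1)\le\frac12\sqrt{\mu\,\mathbb E\operatorname{Tr}Y_1/N}$.

(b) Let $\psi_i$ be independent phase samples of $\Phi_i^{ZA}$, and let $0\le\Theta_i^{ZC}\le\mu\,\mathbb 1\otimes\sigma$. Then

$$\mathbb E\,T\Big(\overline{\mathcal N_C(\psi_i)},\overline{\mathcal N_C(\Phi_i^A)}\Big)\le2\,\overline{T\big(\mathcal N_C(\Phi_i^{ZA}),\Theta_i\big)}+\tfrac12\sqrt{\mu\,\overline{\operatorname{Tr}\Theta_i}/N}.$$

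**Lemma 5 (Dephasing).** Let $|\xi_j\rangle^{ZBCF}$, $j=1,\dots,J$, be unit vectors, and let $|\Xi\rangle=J^{-1/2}\sum_j|j\rangle^{Z'}|\xi_j\rangle$. If a measurement on $B$ identifies $j$ from $\xi_j$ with average error $e$, then

$$T\Big(\Xi^{Z'ZC},\ \frac1J\sum_j|j\rangle\langle j|\otimes\xi_j^{ZC}\Big)\le2\sqrt e .$$

**Lemma 6 (Comparison).** Given $p(u,v)p(x|v)$ and unit vectors $|\psi_x\rangle^A$, put $|\phi_{uv}\rangle=\sum_x\sqrt{p(x|v)}|x\rangle^Z|\psi_x\rangle$. For $0<\zeta\le1/256$ let $c_1=\widetilde I^\zeta_{\max}(V;C|U)$ and $c_2=\widetilde I^\zeta_{\max}(X;C|V)$. Then

$$I_{\max}^{4\sqrt\zeta}(V;C|U)\le c_1,\qquad\Gamma^{4\sqrt\zeta}(VZ;C|U)\le c_1+c_2 .$$

**Lemma 7 ([13, Fact 2]; see also [21]).** There is a universal $c_0>0$ such that, for all integers $3\le r\le n$, some real polynomial $P_r$ of degree at most $r$ has $P_r(0)=1$ and $|P_r(j)|\le2^{-c_0r^2/n}$ for $j=1,\dots,n$.

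## III. Information-Processing Task, Code Definition and Main Results

Alice holds independent uniform messages $M=(M_0,M_1,M_s)$ and an independent uniform dummy variable $M_d$. They take $N_0,N_1,N_s,N_d$ values, and the rates are $R_i=\log N_i$. Bob must recover $M$. Charlie must recover $M_0$ and learn nothing about $M_s$.

**Definition 5 (Code).** A code consists of unit vectors $|\psi_{m,k}\rangle^A$, indexed by $m=(m_0,m_1,m_s)$ and by the value $k$ of $M_d$, together with POVMs $\{\Lambda_m\}$ on $B$ and $\{\Omega_{m_0}\}$ on $C$.

Let $P_{\rm error}(m_0)$ be the probability, given $M_0=m_0$, that at least one receiver errs. Let $\rho^C_{m_0m_s}$ be Charlie's state averaged over $m_1$ and $k$, and put

$$P_{\rm secrecy}(m_0)=\min_{\sigma_{m_0}}\frac1{N_s}\sum_{m_s}T(\rho^C_{m_0m_s},\sigma_{m_0}),$$

where the minimum is over states. Without an argument, $P_{\rm error}$ and $P_{\rm secrecy}$ denote the averages over $m_0$. These are the criteria of [7]. Our achievability bound holds for every $m_0$, while our converses need only the averages.

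**Remark 1.** The definition in [7] does not require pure codewords. If arbitrary mixed codewords are free, however, Alice can send the average over $k$, and $R_d$ plays no role. That model is Definition 5 applied to the channel $\mathcal N\circ\operatorname{Tr}_{A'}$ with $A'\cong A$, so our theorems cover it too. Encoders restricted to classical input letters, as in [4], are treated in Theorem 4.

**Theorem 1 (Achievability Region).** Fix $\varepsilon\in(0,1)$, $\delta\in(0,\frac14]$ and an ensemble. Put

$$a=\Big(\min\{I_H^\varepsilon(U;B),I_H^\varepsilon(U;C)\}-\log\tfrac1\varepsilon\Big)_+,\qquad b=\Big(I_H^\varepsilon(V;B|U)-\log\tfrac1\varepsilon\Big)_+ .$$

Suppose that positive integers $N_0,N_1,N_s,N_d$ satisfy

$$R_0\le a, \tag{3}$$
$$R_0+R_1+R_s\le a+b, \tag{4}$$
$$R_s\le b-I^\delta_{\max}(V;C|U)-2\log\tfrac1\delta, \tag{5}$$
$$R_s-R_d\le b-\Gamma^\delta(VZ;C|U)-2\log\tfrac1\delta. \tag{6}$$

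Then there is a code of these sizes with
$$P_{\rm error}(m_0)+P_{\rm secrecy}(m_0)\le100\sqrt\varepsilon+10\delta\quad\text{for every }m_0 .$$
If $R_s=0$, conditions (5) and (6) may be omitted.

**Theorem 2 (Converse Region).** Let $\varepsilon\in(0,\frac18)$. For every code with $P_{\rm error},P_{\rm secrecy}\le\varepsilon$ there is a single ensemble for which

$$\begin{aligned}
R_0&\le\min\{I_H^\varepsilon(U;B),I_H^\varepsilon(U;C)\},\\
R_0+R_1+R_s&\le I_H^\varepsilon(V;B|U)+\min\{I_H^\varepsilon(U;B),I_H^\varepsilon(U;C)\},\\
R_s&\le I_H^\varepsilon(V;B|U)-I_{\max}^{\sqrt{2\varepsilon}}(V;C|U),\\
R_s-R_d&\le I_H^\varepsilon(V;B|U)-\Gamma^{\sqrt{2\varepsilon}}(VZ;C|U).
\end{aligned}$$

We now compare Theorem 1 with [7, Theorem 1]. That theorem has parameters $0<\delta_1,\delta_2,\delta_3<\varepsilon'$ and $0<\eta<\varepsilon''^2$. Let $c_1,c_2$ be as in Lemma 6 with $\zeta=\varepsilon''$. Let $a_0,b_0$ be defined like $a,b$, without positive parts and with each $I_H^\varepsilon-\log\frac1\varepsilon$ replaced by the corresponding $I_H^{\varepsilon'-\delta_i}-\log(4\varepsilon'/\delta_i^2)$. The conditions of [7] are

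$$R_0\le a_0,\quad R_0+R_1+R_s\le a_0+b_0,\quad R_s\le b_0-c_1-2\log\tfrac1\eta,\quad R_d\ge c_2+2\log\tfrac1\eta, \tag{7}$$
$$R_1+R_d\ge c_1+c_2+4\log\tfrac1\eta, \tag{8}$$

and the error and secrecy level stated there is $\varepsilon_*=\max\{\varepsilon',\varepsilon''\}^{1/4}$.

**Corollary 1.** Let the input states $\psi_x$ be pure and $\varepsilon''\le1/256$. Then (7) alone, without (8), yields a code with $P_{\rm error}(m_0)+P_{\rm secrecy}(m_0)\le140\,\varepsilon_*^2$ for every $m_0$. This is at most $\varepsilon_*$ whenever $\varepsilon_*\le1/140$.

*Proof.* Use the ensemble of Lemma 6, with $\varepsilon=\varepsilon'$ and $\delta=4\sqrt{\varepsilon''}>\eta$. Since $\delta_i<\varepsilon'$, we have $a\ge a_0$ and $b\ge b_0$. This gives (3) and (4), and Lemma 6 gives (5). Subtracting the last inequality of (7) from the third and using Lemma 6 again gives (6). ∎

## IV. Achievability

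We build a superposition codebook in which each message triple owns several codewords. Alice does not choose among them. She sends a fixed pure state obtained from their superposition.

**Codebook generation:** We have $N_s\le2^b$. This is trivial if $R_s=0$, and otherwise follows from (5) because $I_{\max}^\delta\ge-1$. Put $L=\lceil2^b/N_s\rceil$, so that

$$2^b\le LN_s\le2^{b+1}. \tag{9}$$

Split the private messages into $\lceil N_1/L\rceil$ nonempty groups of size at most $L$. We start with $2N_0$ common messages, and call a pair consisting of a common message and a group a *cloud*. By (3), (4) and (9), the number of clouds is at most

$$2N_0+2N_0N_1/L\le2^{a+2}.$$

For each cloud $t$ draw $U_t\sim p(u)$ independently. If its group has $g$ elements, put $J=\lceil L/g\rceil$, so that $L\le gJ\le2L$. For each triple $m$ belonging to the cloud and each $j\le J$, draw $V_{m,j}\sim p(v|U_t)$ independently. The cloud then contains $gJN_s\le2^{b+2}$ codewords.

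There are two degenerate cases.

- If $a=0$, then $N_0=1$ and $N_1\le L$. We do not double the common messages, so there is one cloud and it need not be decoded.
- If $b=0$, then $N_s=L=1$. Each cloud contains one codeword, which need not be decoded.

**Encoding:** For $m$ in cloud $t$, put

$$|\Phi_m\rangle^{Z'ZA}=\frac1{\sqrt J}\sum_{j=1}^J|j\rangle^{Z'}|\phi_{U_tV_{m,j}}\rangle^{ZA}.$$

Let $\psi_{m,k}$, $k\le N_d$, be phase samples of $\Phi_m$ with reference system $Z'Z$, drawn independently for all $(m,k)$. The phases are part of the public codebook and will be fixed. The systems $Z'Z$ occur only in the analysis.

**Decoding:** Charlie measures the cloud with the POVM of Lemma 2. Bob does the same, using the square roots of his POVM elements as Kraus operators. He then applies the conditional POVM of Lemma 2 for the cloud he has found, and obtains $(m,j)$. None of these measurements depends on the phases.

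**Analysis of the probability of error:** Suppose first that $\phi^A_{U_tV_{m,j}}$ is sent. By Lemma 2 and the counts above, each of the three measurements, applied on its own, has expected error at most $2\varepsilon+16\varepsilon=18\varepsilon$.

Let $\Lambda,\Lambda'$ be the correct elements of Bob's two POVMs, with errors $e_1,e_2$ on the output vector $|\xi\rangle$. Since $(\mathbb 1-\sqrt\Lambda)^2\le\mathbb 1-\Lambda$, his sequential error is

$$e_1+\big\|\sqrt{\mathbb 1-\Lambda'}\sqrt\Lambda\,|\xi\rangle\big\|^2\le e_1+(\sqrt{e_2}+\sqrt{e_1})^2\le3e_1+2e_2 .$$

So Bob finds $(m,j)$ with expected error at most $90\varepsilon$.

Averaged over the phases, $\psi_{m,k}$ equals $\frac1J\sum_j\phi^A_{U_tV_{m,j}}$. By linearity and the union bound, the actual code therefore satisfies

$$\mathbb EP_{\rm error}(m_0)\le\min\{1,108\varepsilon\}\le11\sqrt\varepsilon. \tag{10}$$

**Analysis of the secrecy:** There is nothing to prove if $N_s=1$. Otherwise fix a cloud $t$ and a value $m_s$, and let $m$ run over the $g$ corresponding triples. Define

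$$\omega=\frac1{gN_d}\sum_{m,k}\mathcal N_C(\psi_{m,k}),\qquad\omega'=\frac1{gJ}\sum_{m,j}\rho^C_{U_tV_{m,j}} .$$

Charlie's state is $\omega$. We show that it is close to $\omega'$, and that $\omega'$ is close to $\rho^C_{U_t}$.

Let $\tau_{uv},\sigma_u$ satisfy (2) with $\lambda=\Gamma^\delta$, and put

$$\Theta_m=\frac1J\sum_j|j\rangle\langle j|\otimes\tau_{U_tV_{m,j}}\ \le\ \frac{2^{\Gamma^\delta}}J\,\mathbb 1^{Z'Z}\otimes\sigma_{U_t}.$$

Bob can identify $j$. Hence Lemma 5, Jensen's inequality and (2) give

$$\mathbb E\,T\big(\mathcal N_C(\Phi_m),\Theta_m\big)\le2\sqrt{90\varepsilon}+\delta\le19\sqrt\varepsilon+\delta,\qquad\mathbb E\operatorname{Tr}\Theta_m\le1 .$$

By (6) and (9),
$$\frac{2^{\Gamma^\delta}}{JgN_d}\le2^{\Gamma^\delta-b+R_s-R_d}\le\delta^2 .$$
Apply Lemma 4(b) to the $gN_d$ phase samples, conditionally on all the $U$'s and $V$'s. Averaging over these with Jensen's inequality gives

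$$\mathbb E\,T(\omega,\omega')\le38\sqrt\varepsilon+2\delta+\delta/2. \tag{11}$$

Next let $\tau'_{uv}$ be optimal operators for $I^\delta_{\max}$. Given $U_t$, the $gJ$ summands of $\omega'$ are i.i.d. with mean $\rho^C_{U_t}$. Replacing $\rho^C_{uv}$ by $\tau'_{uv}$, both in the sum and in its mean, costs at most $2\delta$ in expectation. By (5) and (9), $2^{I^\delta_{\max}}/(gJ)\le\delta^2$. Lemma 4(a) now gives

$$\mathbb E\,T(\omega',\rho^C_{U_t})\le2\delta+\delta/2. \tag{12}$$

Choose as $\sigma_{m_0}$ the mixture of the states $\rho^C_{U_t}$ over the clouds of $m_0$, weighted by their group sizes. It does not depend on $m_s$. By convexity, (11) and (12),

$$\mathbb EP_{\rm secrecy}(m_0)\le38\sqrt\varepsilon+5\delta. \tag{13}$$

**Derandomization and expurgation:** By (10) and (13), there is a choice of codewords and phases for which the average of $P_{\rm error}(m_0)+P_{\rm secrecy}(m_0)$ is at most $49\sqrt\varepsilon+5\delta$. Keep the $N_0$ best common messages. Each has a value at most twice this bound. This proves Theorem 1. ∎

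## V. Converse

Given a code, take $U=M_0$, $V=(M_1,M_s)$ and
$$|\phi_m\rangle=N_d^{-1/2}\sum_k|k\rangle^Z|\psi_{m,k}\rangle .$$

The test $\sum_{m_0}|m_0\rangle\langle m_0|\otimes\Omega_{m_0}$ accepts $\rho^{UC}$ with probability at least $1-\varepsilon$, and accepts $\rho^U\otimes\rho^C$ with probability $1/N_0$. Hence $R_0\le I_H^\varepsilon(U;C)$. The same argument applies to Bob. Likewise, the test $\sum_m|m\rangle\langle m|\otimes\Lambda_m$ gives

$$R_1+R_s\le I_H^\varepsilon(V;B|U). \tag{14}$$

This proves the first two inequalities of Theorem 2.

Now fix $(m_0,m_s)$ and let $s=T(\rho^C_{m_0m_s},\sigma_{m_0})$, with $\sigma_{m_0}$ optimal. The state $N_1^{-1}\sum_{m_1}|m_1\rangle\langle m_1|\otimes\rho_m^{ZC}$ extends $\rho^C_{m_0m_s}$. By Uhlmann's theorem and the Fuchs–van de Graaf inequalities, some extension of $\sigma_{m_0}$ lies within trace distance $\sqrt{2s}$ of it. After dephasing $M_1$, this extension has the form $N_1^{-1}\sum_{m_1}|m_1\rangle\langle m_1|\otimes\tau_m^{ZC}$.

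Every positive operator satisfies $\tau^{ZC}\le(\dim Z)\,\mathbb 1^Z\otimes\tau^C$. Therefore

$$\tau_m^C\le N_1\sigma_{m_0},\qquad\tau_m^{ZC}\le N_dN_1\,\mathbb 1^Z\otimes\sigma_{m_0}.$$

The mean of $\operatorname{Tr}\tau_m$ is one, and the mean of $\sqrt{2s}$ is at most $\sqrt{2\varepsilon}$. Thus

$$I_{\max}^{\sqrt{2\varepsilon}}(V;C|U)\le R_1,\qquad\Gamma^{\sqrt{2\varepsilon}}(VZ;C|U)\le R_1+R_d .$$

Combining these with (14) proves the last two inequalities. ∎

## VI. Asymptotic Analysis

A sequence of codes for $\mathcal N^{\otimes n}$ has *asymptotic rates* $(R_0,R_1,R_s,R_d)$ if $\frac1n\log N_i\to R_i$ for each $i$. The capacity region $\mathcal R_\infty(\mathcal N)$ consists of the asymptotic rates of sequences with $P_{\rm error}+P_{\rm secrecy}\to0$. It is closed, by a diagonal argument.

Let $\mathcal R^{(1)}(\mathcal N)$ be the set of nonnegative quadruples that satisfy, for some ensemble,

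$$R_0\le\min\{I(U;B),I(U;C)\}, \tag{15}$$
$$R_0+R_1+R_s\le I(V;B|U)+\min\{I(U;B),I(U;C)\}, \tag{16}$$
$$R_s\le I(V;B|U)-I(V;C|U), \tag{17}$$
$$R_s-R_d\le I(V;B|U)-I(V;C|U)-I(Z\rangle CUV). \tag{18}$$

**Theorem 3.** For every finite-dimensional quantum broadcast channel,

$$\mathcal R_\infty(\mathcal N)=\operatorname{cl}\bigcup_{\ell\ge1}\frac1\ell\mathcal R^{(1)}(\mathcal N^{\otimes\ell}). \tag{19}$$

For every quadruple outside this set there is $\kappa>0$ such that every code sequence with those asymptotic rates satisfies, for all large $n$,

$$P_{\rm error}+P_{\rm secrecy}\ge1-2^{-\kappa n}. \tag{20}$$

The region of [7, Theorem 3] is formed from distributions $p(u,v)p(x|v)$. In place of (18) it has

$$R_d\ge I(X;C|V),\qquad R_1+R_d\ge I(V;C|U)+I(X;C|V). \tag{21}$$

For the ensemble of Lemma 6 we have $I(Z\rangle CUV)=I(X;C|V)-I(X;BF|V)$. Hence (18) already follows from (17) and the first inequality in (21).

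When the input is classical, superpositions are unavailable and (21) remains. The strong converse still holds.

**Theorem 4.** Let $x\mapsto\rho_x^{BC}$ be a classical-quantum broadcast channel, and let the encoder map $(m,k)$ deterministically to a word $x^n$. Then the conclusion (20) holds for every quadruple outside the closure of the regularized region defined by (15)–(17) and (21). For a classical channel, this is the single-letter region of [4].

Both strong converses follow from the next lemma. It converts a very poor code into an ensemble with nearly ideal entropies and the same dummy alphabet.

To cover both models, consider a finite family of isometries $W_x:A\to BCF$. A code assigns to $(m,k)$ a word $x^n(m,k)$ and a unit vector $|\psi_{m,k}\rangle\in A^{\otimes n}$, and the output is $|\xi_{m,k}\rangle=W_{x^n(m,k)}|\psi_{m,k}\rangle$. Theorem 3 is the case of a single $x$, and Theorem 4 is the case $\dim A=1$.

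**Lemma 8.** Suppose that such a code has $P_{\rm error}+P_{\rm secrecy}\le1-f$ with $f>0$. Write $R_i=\log N_i$, $R_\Sigma=R_0+R_1+R_s$ and $d=\dim BCF$. Let the integer $r$ satisfy $3\le r\le n/2$ and $2^{-c_0r^2/n}\le f/(2+2R_\Sigma)$, and put

$$\Delta=nh(r/n)+2r\log d+2\log(1/f)+3 .$$

Then there are a distribution $q(m,k)$ and unit vectors $|\psi'_{m,k}\rangle$ such that, when these are used with the same words $x^n(m,k)$,

$$S(M)\ge R_\Sigma-\Delta,\quad S(M|B^n)\le\Delta,\quad S(M_0|C^n)\le\Delta,\quad S(M_s|M_0C^n)\ge R_s-\Delta. \tag{22}$$

*Proof.* In this proof $\mathbb E$ denotes a uniform average, and $N=N_0N_1N_sN_d$.

*Step 1: vectors that are decodable and secret.* Fix $(m_0,m_s)$ and write $\Omega=\Omega_{m_0}$. Let $\alpha$ be the $C^n$-marginal of $(\sqrt{\Lambda_m}\otimes\sqrt\Omega)|\xi_{m,k}\rangle$, averaged over $m_1$ and $k$. Then $\operatorname{Tr}\alpha$ is the conditional probability that both receivers are correct, and $\alpha\le\sqrt\Omega\,\rho^{C^n}_{m_0m_s}\sqrt\Omega$.

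Put $\beta=\sqrt\Omega\,\sigma_{m_0}\sqrt\Omega$, with $\sigma_{m_0}$ optimal. It follows that $\operatorname{Tr}(\alpha-\beta)_+\le T(\rho^{C^n}_{m_0m_s},\sigma_{m_0})$. Let $G=G_{m_0m_s}$ be the contraction of Lemma 3, and define

$$|\gamma_{m,k}\rangle=\big(\Lambda_m\otimes\sqrt\Omega\,G\sqrt\Omega\big)|\xi_{m,k}\rangle .$$

These vectors have norm at most one. Since $\mathbb E_{m_1,k}\langle\xi_{m,k}|\gamma_{m,k}\rangle=\operatorname{Tr}G\alpha$, Lemma 3 gives

$$\operatorname{Re}\mathbb E_{m,k}\langle\xi_{m,k}|\gamma_{m,k}\rangle\ge1-P_{\rm error}-P_{\rm secrecy}\ge f. \tag{23}$$

Since $\Lambda_m^2\le\Lambda_m$, we also have

$$\mathbb E_{m_1,k}\,\gamma^{C^n}_{m,k}\le\sqrt\Omega\,G\alpha G^\dagger\sqrt\Omega\le\Omega_{m_0}\sigma_{m_0}\Omega_{m_0}. \tag{24}$$

*Step 2: return to the image of the channel.* For the word $x^n(m,k)$, let $\Pi_i=W_{x_i}W_{x_i}^\dagger$ act on the $i$th output. Put

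$$\Pi_{m,k}=\prod_i\Pi_i,\qquad\widetilde\Pi_{m,k}=P_r\Big(\sum_i(\mathbb 1-\Pi_i)\Big).$$

By Lemma 7, $\|\widetilde\Pi_{m,k}\|\le1$. The Hermitian operator $\widetilde\Pi_{m,k}-\Pi_{m,k}$ vanishes on the range of $\Pi_{m,k}$ and has norm at most $f/(2+2R_\Sigma)$. With a register $K$ that holds $(m,k)$, define

$$|Y_0\rangle=N^{-1/2}\sum_{m,k}|m,k\rangle^K|\gamma_{m,k}\rangle .$$

Define $|Y\rangle$ and $|\widetilde Y\rangle$ by applying $\Pi_{m,k}$ and $\widetilde\Pi_{m,k}$, respectively, to the term $(m,k)$.

Because $\Pi_{m,k}$ fixes $|\xi_{m,k}\rangle$, (23) shows that $|Y\rangle$ has norm at least $f$. After normalization it has the form

$$\sum_{m,k}\sqrt{q(m,k)}\,|m,k\rangle\,W_{x^n(m,k)}|\psi'_{m,k}\rangle ,$$

which defines $q$ and $\psi'$. We have $q(m)\le2^{-R_\Sigma}/f^2$, and this proves the first bound in (22).

The difference $|\widetilde Y\rangle-|Y\rangle$ is orthogonal to $|Y\rangle$. Hence $|\widetilde Y\rangle$ also has norm at least $f$, and the two normalized states are at trace distance $t\le1/(2+2R_\Sigma)$. By the continuity bound of [22], each conditional entropy in (22) differs between them by at most
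$$2tR_\Sigma+(1+t)h\big(\tfrac t{1+t}\big)\le3 .$$
It remains to prove the last three bounds for the normalized $\widetilde Y$, with $\Delta-3$ in place of $\Delta$.

*Step 3: expansion in local unitaries.* The operator $\widetilde\Pi_{m,k}$ is a sum of terms that each act on at most $r$ channel uses. Expand it in tensor products of Weyl operators:

$$\widetilde\Pi_{m,k}=\sum_wc_w(m,k)\,w,\qquad w=w_B\otimes w_C\otimes w_F .$$

The sum runs over the strings that are nontrivial on at most $r$ uses. This set does not depend on $(m,k)$, and its size is $\nu\le2^{nh(r/n)}d^{2r}$. In particular $\log(\nu/f^2)\le\Delta-3$. By orthogonality,

$$\sum_w|c_w(m,k)|^2=d^{-n}\operatorname{Tr}\widetilde\Pi_{m,k}^2\le1. \tag{25}$$

*Step 4: secrecy.* By (25) and the Cauchy–Schwarz inequality,
$$\widetilde\Pi_{m,k}\gamma_{m,k}\widetilde\Pi_{m,k}\le\sum_ww\gamma_{m,k}w^\dagger .$$
Trace out $B^nF^n$ and use (24). The classical-quantum operator on $M_0M_sC^n$ induced by $\widetilde Y$ is then at most

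$$\frac{\mathbb 1^{M_s}}{N_s}\otimes\frac1{N_0}\sum_{m_0}|m_0\rangle\langle m_0|\otimes\sum_ww_C\,\Omega_{m_0}\sigma_{m_0}\Omega_{m_0}\,w_C^\dagger .$$

The factor on $M_0C^n$ has trace at most $\nu$. After normalization, (1) gives $S(M_s|M_0C^n)\ge R_s-\log(\nu/f^2)$.

*Step 5: decodability.* Copy $m$ coherently from $K$ to a new register $M$. Then $|Y_0\rangle=\sum_m|m\rangle^M\sqrt{\Lambda_m}|g_m\rangle$ for vectors $|g_m\rangle$ on $KB^nC^nF^n$ with $\sum_m\langle g_m|g_m\rangle\le1$.

This vector is the image of $\sum_m|m\rangle^M|m\rangle^{\hat M}|g_m\rangle$ under $\sum_m\langle m|^{\hat M}\otimes\sqrt{\Lambda_m}$, which is a contraction from $\hat MB^n$ to $B^n$. A contraction on the discarded systems can only decrease a marginal. Therefore

$$Y_0^{MKC^nF^n}\le\sum_m|m\rangle\langle m|\otimes\operatorname{Tr}_{B^n}g_m\le\mathbb 1^M\otimes\varsigma,$$

where $\varsigma=\sum_m\operatorname{Tr}_{B^n}g_m$ has trace at most one.

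Let $D_w$ be the diagonal operator on $K$ with entries $c_w(m,k)$. Then $|\widetilde Y\rangle=\sum_wD_ww|Y_0\rangle$, and $\sum_wD_w^\dagger D_w\le\mathbb 1$ by (25). The Cauchy–Schwarz inequality gives

$$\widetilde Y^{MKC^nF^n}\le\mathbb 1^M\otimes\nu\sum_w(D_w\otimes w_C\otimes w_F)\,\varsigma\,(D_w\otimes w_C\otimes w_F)^\dagger .$$

The second factor has trace at most $\nu$. The normalized $\widetilde Y$ is pure, so (1) yields

$$S(M|B^n)=-S(M|KC^nF^n)\le\log(\nu/f^2).$$

Finally, $|\gamma_{m,k}\rangle$ also equals $\sqrt{\Omega_{m_0}}$ applied to a vector of norm at most one. Repeat the argument, copying only $m_0$ and exchanging the roles of $B^n$ and $C^n$. This gives $S(M_0|C^n)\le\log(\nu/f^2)$. ∎

*Proof of Theorem 3.* For the direct part, take a point of $\mathcal R^{(1)}(\mathcal N)$ and $\vartheta\in(0,1)$. Use $n$ copies of its ensemble, with

$$N_i=\lfloor2^{n(1-\vartheta)R_i}\rfloor\quad(i=0,1,s),\qquad N_d=\lceil2^{nR_d}\rceil .$$

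Fix $\varepsilon$ and $\delta$. By Lemma 1, conditions (3) and (4) hold for large $n$: either their left side vanishes, or there is a slack linear in $n$. If $R_s>0$, conditions (5) and (6) hold with slack at least $n\vartheta R_s-o(n)$. If $R_s=0$, they are not needed. Apply Theorem 1 and let $\varepsilon,\delta,\vartheta$ tend to zero slowly. The same argument for $\mathcal N^{\otimes\ell}$, with fixed inputs on leftover uses, gives one inclusion in (19).

For the converse, consider a code to which Lemma 8 applies, and write $R_i=\log N_i$ for the moment. Take $U=M_0$ and $V=(M_1,M_s)$, distributed according to $q$, and
$$|\phi_m\rangle=\sum_k\sqrt{q(k|m)}\,|k\rangle^Z|\psi'_{m,k}\rangle .$$
Put $a=\min\{I(U;B^n),I(U;C^n)\}$, $b=I(V;B^n|U)$ and $c=I(V;C^n|U)$.

The first bound in (22) implies $S(U)\ge R_0-\Delta$ and $S(V|U)\ge R_1+R_s-\Delta$. Also $c\le I(M_s;C^n|M_0)+R_1$, and $\dim Z=N_d$. The other bounds in (22) therefore give

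$$a\ge R_0-2\Delta,\quad b\ge R_1+R_s-2\Delta,\quad c\le R_1+\Delta,\quad I(Z\rangle C^nUV)\le R_d. \tag{26}$$

We claim that $\mathcal R^{(1)}(\mathcal N^{\otimes n})$ contains a point $(R_0',R_1',R_s',R_d)$ within $3\Delta$ of the code's quadruple in every coordinate. Set $R_0'=\min\{R_0,a\}$.

- If $b\ge c$, take $R_s'=\min\{R_s,b-c\}$ and $R_1'=\min\{R_1,b-R_s'\}$. These are nonnegative and satisfy (15)–(18). By (26), $R_s'\ge R_s-3\Delta$ and $R_1'\ge R_1-2\Delta$.
- If $b<c$, then (26) gives $R_s<3\Delta$. Take $R_s'=0$ and $R_1'=\min\{R_1,b\}\ge R_1-2\Delta$. Use $(U,V)$ as the new $U$, with a constant new $V$. The minimum in (15) becomes at least $a+b$, so (15)–(18) hold again.

Now let a quadruple be at distance $D>0$, in the maximum norm, from the right side of (19). Choose $\vartheta\in(0,\frac12)$ so small that, with $\kappa=c_0\vartheta^2/2$,

$$3\big(h(\vartheta)+2\vartheta\log d+2\kappa\big)<D .$$

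Suppose that a code sequence with these asymptotic rates violates (20) for infinitely many $n$. Since $R_\Sigma=O(n)$, Lemma 8 applies for all large such $n$ with $f=2^{-\kappa n}$ and $r=\lceil\vartheta n\rceil$. Then $\lim 3\Delta/n<D$, which contradicts the claim. This proves (20), and with it the other inclusion in (19). ∎

*Proof of Theorem 4.* Apply Lemma 8 with $W_x$ a purification of $\rho_x^{BC}$. Under $q$, take $U=M_0$, $V=M$ and $X=x^n(M,M_d)$. The first three bounds in (26) hold as before, and $I(X;C^n|V)\le S(M_d)\le R_d$.

Choose $R_0',R_1',R_s'$ as above and put $R_d'=R_d+3\Delta$. If $b\ge c$, then $R_1'\ge R_1-2\Delta\ge c-3\Delta$, so (21) holds. If $b<c$, take $U=V=M$. Then (21) holds because $I(V;C^n|U)=0$. The rest of the proof is unchanged.

For a classical channel, the theorem of [4] applied to $\ell$ uses shows that every normalized $\ell$-letter region is achievable. It therefore lies in the single-letter capacity region of [4]. ∎

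The form of (18) determines how much randomness can help. Write $Q$ for the quantum capacity, which is the regularized coherent information [6].

**Corollary 2.** If $(R_0,R_1,R_s,R_d)\in\mathcal R_\infty(\mathcal N)$, then $\mathcal R_\infty(\mathcal N)$ also contains

(a) $(R_0,R_1',R_s,R_d)$ for $0\le R_1'\le R_1$;

(b) $(R_0,R_1,R_s-t,R_d-t)$ for $0\le t\le\min\{R_s,R_d\}$;

(c) $(R_0,R_1,R_s,Q(\mathcal N_C))$.

If $Q(\mathcal N_C)=0$, every achievable message triple is achievable with $N_d=1$. This includes every channel for which $\mathcal N_C$ is a degraded version of $\mathcal N_B$.

*Proof.* The changes in (a) and (b) preserve (15)–(18). For (c), every $\ell$-letter ensemble has $I(Z\rangle C^\ell UV)\le\ell Q(\mathcal N_C)$, so at this randomness rate (17) implies (18). All three properties pass to the closure. When $R_d=0$, the direct part of Theorem 3 uses $N_d=1$. Finally, a degraded version of $\mathcal N_B$ can be simulated from its own complementary output $BF$, so its quantum capacity is zero. ∎

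All three properties fail for classical inputs. Let Bob receive a bit perfectly, and let Charlie receive it with probability $p\in(0,\frac12)$ and an erasure otherwise. The region of [4] contains $(0,p,1-p,0)$ and $(0,0,1-p,p)$. By (21), it contains no point with $R_1=R_d=0$ and $R_s>0$.

**Remark 2 (Sharpness).** Randomness cannot always be dispensed with. If $F$ is trivial, the right side of (18) equals $S(B|U)-S(C|U)$, and hence $R_s\le R_d+Q(\mathcal N_B)$.

Leung, Li, Smith and Smolin [23] constructed, for each $d\geq2$, a channel with private capacity $\log d$ and quantum capacity at most one. Its environment, which we give to Charlie, is a $d$-dimensional system together with a classical label independent of the input. Thus $Q(\mathcal N_C)\le\log d$. Their optimal ensemble has $I(V;B)=\log d$, $I(V;C)=0$ and $\dim Z=d$. By (b), the largest confidential rate at $R_0=R_1=0$ satisfies

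$$\min\{R_d,\log d\}\le\max R_s\le\min\{R_d+1,\log d\}.$$

On this family, (b) and (c) are tight to within one bit.

A *Hadamard broadcast channel* [24] has trivial $F$ and $\mathcal N_C=\mathcal P\circ\mathcal M\circ\mathcal N_B$, where $\mathcal M$ is a measurement and $\mathcal P$ is a state preparation.

**Corollary 3.** For a Hadamard broadcast channel, $\mathcal R_\infty(\mathcal N)$ is the closure of the set of nonnegative quadruples with

$$R_0\le I(U;C),\qquad R_0+R_1+R_s\le I(U;C)+I(V;B|U),\qquad R_s\le S(B|U)-S(C|U)$$

for some ensemble of pure inputs $|\phi_{uv}\rangle^A$ to one channel use. There is no condition on $R_d$.

*Proof.* For trivial $Z$ we have $S(B|UV)=S(C|UV)$, so (15)–(18) reduce to these inequalities. This proves achievability.

For the converse we use the single-letterization method of [24], [25]. Take an $\ell$-letter ensemble, measure $Z$ in a basis, and append the outcome to $V$. By degradedness, none of the right sides of (15)–(17) decreases. We may thus assume that the inputs are pure, and then (17) reads $R_s\le S(B^\ell|U)-S(C^\ell|U)$.

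Let $Y_i$ be the outcome of $\mathcal M$ on $B_i$, and put $U_i=(U,Y_1,\dots,Y_{i-1})$. Let $V_i$ consist of $V$ and the index of a pure-state decomposition of the state of $A_i$ given $(U_i,V)$. The chain rule and data processing give

$$S(B^\ell|U)\le\sum_iS(B_i|U_i),\qquad S(C^\ell|U)\ge\sum_iS(C_i|U_i),$$
$$S(B^\ell|UV)=S(C^\ell|UV)\ge\sum_iS(C_i|U_iV_i)=\sum_iS(B_i|U_iV_i).$$

Together with $S(C^\ell)\le\sum_iS(C_i)$, these bound each of the three right sides by the sum of its single-letter versions. Adjoining a uniformly random index $i$ to $U_i$ completes the proof. ∎

**Remark 3 (Strictness).** Suppose that $\mathcal N_C$ is injective as a linear map, so that its tensor powers are injective too. At $R_1=R_d=0$, condition (21) forces $I(X;C^\ell|U)=0$. All pure inputs $\psi_x$ that occur with the same $u$ then coincide, and so $R_s=0$. This holds for every $\ell$.

The optimal $1\to2$ qubit cloner, with its environment given to Charlie, is a Hadamard channel [25]. Up to a unitary, $\mathcal N_C(\rho)=(\mathbb 1\operatorname{Tr}\rho+\rho^{\mathsf T})/3$, which is injective. An ensemble with constant $U$ and maximally mixed average puts $(0,0,\log\frac32,0)$ in the single-letter region of Corollary 3. With pure codewords, the region of [7] does not contain this point at any block length, and can reach it only as a limit.

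## VII. Conclusion

For a broadcast channel with quantum input, superposition can replace every random choice that the primary receiver is able to decode. The four-rate trade-off is then described by four inequalities, and the remaining demand for randomness is a coherent information towards the third party. The boundary of the capacity region is an exponentially sharp threshold, for quantum as well as for classical inputs. The capacity formula remains regularized in general, and we have not determined second-order terms or the optimal strong converse exponent.

## Appendix: Proof of Lemmas

*Proof of Lemma 3.* We recall the argument of [20]. Put $E=(\alpha-\beta)_+$ and $G=\beta^{1/2}(\beta+E)^{-1/2}$, with the inverse taken on the support. Then $G^\dagger G\le\mathbb 1$. Since $\alpha\le\beta+E$, we get $G\alpha G^\dagger\le\beta$. The operator $H=\mathbb 1-(G+G^\dagger)/2$ is positive, so

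$$\operatorname{Tr}H\alpha\le\operatorname{Tr}H(\beta+E)=\operatorname{Tr}(\beta+E)-\operatorname{Tr}\beta^{1/2}(\beta+E)^{1/2}\le\operatorname{Tr}E .$$

The last step uses $(\beta+E)^{1/2}\ge\beta^{1/2}$. ∎

*Proof of Lemma 4.* We use the weighted second-moment method familiar from privacy amplification [26]. Put $\|Y\|_\sigma=\|\sigma^{-1/4}Y\sigma^{-1/4}\|_2$, where $\sigma$ acts on $C$. For operators on the support of $\sigma$, Hölder's inequality gives $\|Y\|_1\le\|Y\|_\sigma$. For independent $Y_i$ it follows that

$$\mathbb E\,T\big(\overline{Y_i},\overline{\mathbb EY_i}\big)\le\frac1{2N}\Big(\sum_i\mathbb E\|Y_i-\mathbb EY_i\|_\sigma^2\Big)^{1/2}. \tag{27}$$

If $0\le\Theta\le\mu\,\mathbb 1\otimes\sigma$, then
$$\|\Theta\|_\sigma^2=\operatorname{Tr}\Theta\,\sigma^{-1/2}\Theta\sigma^{-1/2}\le\mu\operatorname{Tr}\Theta .$$
A variance is at most the second moment, so this proves (a).

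For (b), note that $\mathcal N_C(\psi_i)=\langle\theta|\mathcal N_C(\Phi_i^{ZA})|\theta\rangle$, where $\theta$ is the phase vector of the $i$th sample. Since $\mathbb E|\theta\rangle\langle\theta|=\mathbb 1$, every Hermitian $X^{ZC}$ satisfies
$$\mathbb E\langle\theta|X|\theta\rangle=X^C,\qquad\mathbb E\|\langle\theta|X|\theta\rangle\|_1\le\|X\|_1 .$$
Replacing $\mathcal N_C(\Phi_i^{ZA})$ by $\Theta_i$, in the samples and in their means, therefore costs at most the first term of the claimed bound.

Let $Y=\langle\theta|\Theta|\theta\rangle$ and $\Theta_{jj'}=\langle e_j|\Theta|e_{j'}\rangle$. Then
$$Y-\mathbb EY=\sum_{j\ne j'}e^{\mathrm i(\theta_{j'}-\theta_j)}\Theta_{jj'} .$$
The phase factors of distinct ordered pairs are orthonormal random variables. Hence

$$\mathbb E\|Y-\mathbb EY\|_\sigma^2=\sum_{j\ne j'}\|\Theta_{jj'}\|_\sigma^2\le\|\Theta\|_\sigma^2\le\mu\operatorname{Tr}\Theta .$$

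Inequality (27) now gives the second term. ∎

*Proof of Lemma 5.* Let $\{\Lambda_j\}$ be the measurement. Apply the isometry $\sum_j|j\rangle^{\hat J}\otimes\sqrt{\Lambda_j}$ to $|\Xi\rangle$, which leaves $\Xi^{Z'ZC}$ unchanged. Let $|\chi\rangle$ be the component of the result in which $Z'$ and $\hat J$ agree. The remaining component has norm $\sqrt e$, so $T(\Xi^{Z'ZC},\chi^{Z'ZC})\le\sqrt e$.

The operator $\chi^{Z'ZC}$ is invariant under dephasing of $Z'$. It is therefore also within $\sqrt e$ of the dephased $\Xi^{Z'ZC}$. The triangle inequality gives the claim. ∎

*Proof of Lemma 6.* Let $p',\rho'$ attain $c_1$. For each $(u,v)$, abbreviating $p=p(u,v)$ and $p'=p'(u,v)$, we have

$$p\operatorname{Tr}(\rho_{uv}^C-2^{c_1}\rho_u^C)_+\le\operatorname{Tr}(p\rho^C_{uv}-p'\rho'_{uv})_++(p'-p)_+ .$$

For $p'>0$ this follows from $\rho'_{uv}\le2^{c_1}\rho_u^C$ and subadditivity of $\operatorname{Tr}(\cdot)_+$. For $p'=0$ it is immediate. The trace distance is at most the purified distance, so summing gives
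$$\mathbb E\operatorname{Tr}(\rho^C_{UV}-2^{c_1}\rho^C_U)_+\le2\zeta .$$
Here $\rho_{uv}^C=\rho_v^C=\sum_xp(x|v)\rho_x^C$, with $\rho_x^C=\mathcal N_C(\psi_x)$. In the same way, $\mathbb E\operatorname{Tr}(\rho^C_X-2^{c_2}\rho^C_V)_+\le2\zeta$.

Lemma 3 supplies contractions $G_{uv}$ and $G'_{vx}$ on $C$ with

$$G_{uv}\rho_v^CG_{uv}^\dagger\le2^{c_1}\rho_u^C,\qquad G'_{vx}\rho_x^CG_{vx}'^\dagger\le2^{c_2}\rho_v^C .$$

For a contraction $G$ and a unit vector $|\xi\rangle$ we have $\|(\mathbb 1-G)|\xi\rangle\|^2\le2(1-\operatorname{Re}\langle\xi|G|\xi\rangle)$. Consequently

$$\mathbb E\|(\mathbb 1-G_{UV})W|\phi_{UV}\rangle\|^2\le4\zeta,\qquad\mathbb E\|(\mathbb 1-G'_{VX})W|\psi_X\rangle\|^2\le4\zeta. \tag{28}$$

The operators $G_{uv}\rho_v^CG_{uv}^\dagger$ thus prove the first claim.

For the second claim, put

$$|\chi_{uvx}\rangle=G_{uv}G'_{vx}W|\psi_x\rangle,\qquad|\chi_{uv}\rangle=\sum_x\sqrt{p(x|v)}\,|x\rangle^Z|\chi_{uvx}\rangle .$$

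The vector $|\chi_{uv}\rangle$ has norm at most one. By (28) and the triangle inequality, its mean distance from $W|\phi_{uv}\rangle$ is at most $4\sqrt\zeta$. Since $\sum_xp(x|v)=1$, the Cauchy–Schwarz inequality gives $\chi_{uv}\le\sum_x|x\rangle\langle x|\otimes\chi_{uvx}$. Moreover $\chi_{uvx}^C\le2^{c_1+c_2}\rho_u^C$. Hence $\tau_{uv}=\chi_{uv}^{ZC}$ satisfies (2) with $\lambda=c_1+c_2$, $\sigma_u=\rho_u^C$ and $\delta=4\sqrt\zeta$. ∎
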